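# Aligning Points to Lines: (1+ε)-Approximations from Optimally Few Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n$ point-line pairs in the plane, Jubran and Feldman construct $O(n^3)$ alignments (rotations and translations) such that every alignment is approximated by one of them within a factor of 16, in all $n$ distances at once. We reduce the factor to $1+\varepsilon$ using $O(n^3/\varepsilon^3)$ alignments, and prove that this number is optimal in both $n$ and $\varepsilon$. The bound holds for arbitrary, possibly degenerate, real input. It gives an approximation scheme for every cost in their framework, including M-estimators and costs that ignore outliers. For sums of distances raised to a power $z\ge1$ under an unknown matching, we also reduce the time from $O(n^9)$ to $O(n^7/\varepsilon^3)$.

We then answer their question about higher dimensions. In $\mathbb R^3$, the number of candidates cannot be bounded in terms of $n$ and the approximation factor, even for $n=4$. For rational input in any fixed dimension, however, a candidate set with factor $1+\varepsilon$ can be computed in time polynomial in $n$, $1/\varepsilon$ and the bit length.

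**Index Terms:** Approximation schemes, points-to-lines alignment, robust fitting, approximate Pareto sets.

## 1 Introduction

We begin with simultaneous approximation in general and then turn to alignment.

**Simultaneous approximation.** Let $D_1,\dots,D_n$ be non-negative functions on a set $Q$, and let $c\ge1$. We say that $q'$ *$c$-dominates* $q$ if
$$D_i(q')\le c\,D_i(q)\qquad\text{for every } i\in[n]=\{1,\dots,n\}.$$
A finite set $C\subseteq Q$ is a *$c$-centroid set* if every $q\in Q$ is $c$-dominated by a member of $C$. There is no additive error, so a value that is zero must remain zero.

**Points-to-lines alignment.** The input is a set $A=\{(p_i,\ell_i)\}_{i=1}^n$ of point-line pairs. An *alignment* $q=(R,t)$ consists of a rotation matrix and a translation vector. We take $Q$ to be the set of alignments and
$$D_i(q)=\operatorname{dist}(Rp_i-t,\ell_i).$$
In $\mathbb R^3$, with all lines through the origin, this is the Perspective-$n$-Point (PnP) problem. The main result of Jubran and Feldman [1, Lemma 8 and Theorem 9] is a 16-centroid set of size $O(n^3)$ in the plane.

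### 1.1 Generalizations

**Robust costs** replace the sum of distances by, for example, $\sum_i\min\{D_i,1\}$, the median distance, or a sum that omits the largest distances. One centroid set serves all of these.

**Unknown matching** adds a permutation $\pi$ to the unknowns. The cost is then evaluated on $A_\pi=\{(p_i,\ell_{\pi(i)})\}_{i=1}^n$.

**Higher dimensions** were left open in [1]. In $\mathbb R^d$ we allow each $\ell_i$ to be any affine subspace (*flat*).

### 1.2 Our contribution

**An optimal centroid set in the plane.** We construct a $(1+\varepsilon)$-centroid set of size $O(n^3/\varepsilon^3)$ and prove a matching lower bound; see Theorems 6 and 8. For constant $\varepsilon$, the size and the total time for minimizing a cost have the same order as in [1]. Our construction is randomized, and its output is always correct.

**Faster alignment and matching.** For the $\ell_z$ norm of the distances, $z\ge1$, we improve both the factor and the exponent of $n$; see Theorem 9.

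**A separation between the plane and space.** For $d\ge3$, the size of a centroid set must depend on the bit length $L$ of the input. A polynomial dependence suffices, in particular for PnP; see Theorems 10 and 11.

| Task | Jubran and Feldman [1] | This paper |
|---|---|---|
| Centroid set, $d=2$ | factor $16$, size $O(n^3)$ | factor $1+\varepsilon$, size $\Theta(n^3/\varepsilon^3)$ |
| Any cost in Definition 1 | $16^{rs}$, time $O(n^4)$ | $(1+\varepsilon)^{rs}$, time $O(n^4/\varepsilon^3)$ |
| Unknown matching, $\sum_i\operatorname{lip}(D_i)$ | $16^r$, time $O(n^9)$ | $(1+\varepsilon)^r$, time $O(n^9/\varepsilon^3)$ |
| Unknown matching, $\sum_iD_i^z$, $z\ge1$ | $16^z$, time $O(n^9)$ | $(1+\varepsilon)^z$, time $O(n^7/\varepsilon^3)$ |
| Centroid set, fixed $d\ge3$ | open | factor $1+\varepsilon$, size $\operatorname{poly}(n,L,1/\varepsilon)$; size $\Omega(L)$ is necessary |

*Table 1. Main results. Times include choosing the best candidate. The algorithms of [1] are deterministic, and our planar algorithms are randomized.*

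## 2 Related Work

Centroid sets with factor $1+\varepsilon$ are the approximate Pareto sets of Papadimitriou and Yannakakis [2]. Their general size bound depends on the range of the objective values and is exponential in the number of objectives, which here is $n$.

**Aligning points to lines.** The proof in [1] moves an alignment three times, losing factors of 2, 2 and 4. Related arguments give the factor $4^{d-1}$ for regression on the unit sphere [3] and constant factors for point-to-point registration [4]. We know of no earlier improvement of the simultaneous factor 16. From [1] we take the cost framework and the observation that a sinusoid grows at most quadratically away from its minimum.

**Specific costs.** With a known matching, the techniques of Har-Peled [5] and Vigneron [6] already give $(1+\varepsilon)$-approximations for sums of distances. The former takes linear time for fixed $\varepsilon$, and we claim no improvement for that cost. Exact polynomial algorithms are known for truncated least squares [7]. For planar point-to-point least squares with unknown matching, an exact $O(n^5)$ algorithm appears in [8]. Each of these methods is tied to the form of its objective.

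**Tools.** Our triangulation uses the random priorities of treaps [9], which Kaplan, Rubin and Sharir [10] applied to triangulating moving points. Our matching algorithm uses volume sampling [11]. Its plan of guessing a few matches and refining on a grid was used for shuffled regression by Hsu, Shi and Sun [12]. In higher dimensions we use arrangements of level sets, as in [6], together with an effective Łojasiewicz-type inequality; compare [13].

## 3 Optimization Framework

Inequalities between vectors are coordinate-wise. Throughout, $0<\varepsilon\le1$, so $e^{\varepsilon/2}\le1+\varepsilon$.

**Definition 1 (cost [1]).** A non-negative, non-decreasing function $h$ on $[0,\infty)^m$ is *$r$-log-Lipschitz* if $h(cx)\le c^rh(x)$ for all $x$ and all $c\ge1$. Given an $r$-log-Lipschitz function $\operatorname{lip}$ of one variable and an $s$-log-Lipschitz function $f$ of $n$ variables, put
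$$\operatorname{cost}(A,q)=f\big(\operatorname{lip}(D_1(q)),\dots,\operatorname{lip}(D_n(q))\big).$$

Applying the definition to $\operatorname{lip}$ and then to $f$ gives the following.

**Observation 2 ([1]).** If $q'$ $c$-dominates $q$, then $\operatorname{cost}(A,q')\le c^{rs}\operatorname{cost}(A,q)$.

Domination is one-sided: a small distance may be rounded down by any factor. The next two lemmas use this to obtain relative error from a uniform grid.

**Lemma 3.** Let $\lambda\in\mathbb R^m$ be a probability vector and $k\ge1$ an integer. There is a probability vector $\lambda'$ with $k\lambda'\in\mathbb Z^m$ and $\lambda'\le(1+\frac{m-1}{k})\lambda$.

*Proof.* The integers $\lfloor(k+m-1)\lambda_j\rfloor$ sum to more than $(k+m-1)-m$, hence to at least $k$. Decrease them, keeping them non-negative, until they sum to $k$. Then divide by $k$. ∎

A *sinusoid* is a function $a_0+a_1\cos\theta+a_2\sin\theta$. For $I=[\alpha,\beta]$, let $\operatorname{grid}_k(I)=\{\alpha+j(\beta-\alpha)/k: j=0,\dots,k\}$.

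**Lemma 4.** For every $\theta\in I$ there is $\theta'\in\operatorname{grid}_k(I)$ such that
$$h(\theta')\le(1+1/k)^2\,h(\theta)$$
for every sinusoid $h$ that is non-negative and monotone on $I$.

*Proof.* Lemma 3 with $m=2$ gives a grid point $\theta'$ with
$$\theta'-\alpha\le(1+1/k)(\theta-\alpha),\qquad\beta-\theta'\le(1+1/k)(\beta-\theta).$$
By symmetry, assume that $h$ is non-decreasing. Only the case $\theta'>\theta$ needs proof. In that case $\theta>\alpha$, and $\gamma=(\theta'-\alpha)/(\theta-\alpha)$ lies in $(1,1+1/k]$.

On $I$ we have $h'\ge0$ and $h'''=-h'\le0$. Thus $h'$ is non-negative and concave, which gives $h'(\alpha+\gamma x)\le\gamma h'(\alpha+x)$ for $0\le x\le\theta-\alpha$. Hence
$$h(\theta')-h(\alpha)=\gamma\int_0^{\theta-\alpha}h'(\alpha+\gamma x)\,dx\le\gamma^2\big(h(\theta)-h(\alpha)\big).$$
Since $h(\alpha)\ge0$, we get $h(\theta')\le\gamma^2h(\theta)$. ∎

The last lemma handles unbounded regions of translations.

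**Lemma 5.** Let $g_1,\dots,g_m$ be affine functions on $\mathbb R^d$ whose gradients span $\mathbb R^d$. Let $\sigma\in\{\pm1\}^m$ and $F=\{t:\sigma_jg_j(t)\ge0\text{ for all }j\}$. For every $t\in F$ there is $\bar t$ in the convex hull of the vertices of $F$ with $|g_j(\bar t)|\le|g_j(t)|$ for all $j$.

*Proof.* The polyhedron $F$ contains no line. Hence $t=\bar t+y$, with $\bar t$ in the convex hull of its vertices and $y$ in its recession cone. Each $\sigma_jg_j$ is non-decreasing in direction $y$, so $0\le\sigma_jg_j(\bar t)\le\sigma_jg_j(t)$. ∎

## 4 Algorithms for Aligning Points to Lines

This section treats the plane. Time is measured on a real RAM with elementary functions.

**Notation.** Write $\ell_i=\{x:v_i^Tx=b_i\}$ with $\|v_i\|_2=1$. Let $R_\theta$ be the rotation by $\theta\in[0,2\pi]$, and write $(\theta,t)$ for $(R_\theta,t)$. Then $D_i=|g_i|$, where
$$g_i(\theta,t)=v_i^T(R_\theta p_i-t)-b_i.$$
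As $\theta$ varies, the *moving line* $\{t:g_i(\theta,t)=0\}$ shifts in the plane of translations and keeps its direction. Assume for now that the lines are not all parallel.

- A *track* is a function $u(\theta)$ that gives the intersection of two non-parallel moving lines. Equal functions count as one track. The coordinates of $u$ are sinusoids, and so is $h_{iu}(\theta)=g_i(\theta,u(\theta))$.
- The *events* of $u$ are $0$, $2\pi$, and the zeros and critical points of those $h_{iu}$ that are not constant. An angle is *regular* if it is not an event of any track.
- The moving lines with $h_{iu}\equiv0$ divide the directions around $u(\theta)$ into sectors of angle less than $\pi$, which do not depend on $\theta$. A *corner* $\kappa$ is a track together with one of these sectors. Let $y_\kappa$ be the unit bisector of the sector.
- At a regular angle, the *sign vector* of a corner $\kappa$ of $u$ has $i$th entry $\operatorname{sign}h_{iu}(\theta)$ if $h_{iu}\not\equiv0$, and $\operatorname{sign}(-v_i^Ty_\kappa)$ otherwise. It changes only at events of $u$.
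- Corners with the same sign vector form a *class*, ordered cyclically by the angle of $y_\kappa$.

A *prism* $(I,u_1,u_2,u_3)$ consists of a closed interval and three tracks, not necessarily distinct, with the following property for some $\sigma\in\{\pm1\}^n$:
$$\sigma_ih_{iu_j}\text{ is non-negative and monotone on }I\qquad(i\in[n],\ j\in[3]).\tag{1}$$
Its alignments are the pairs $(\theta,\sum_j\lambda_ju_j(\theta))$, where $\theta\in I$ and $\lambda$ is a probability vector.

### 4.1 Algorithm 1: Prisms

Give the corners distinct priorities. Walking clockwise from $\kappa$ in its class, let $\operatorname{left}(\kappa)$ be the first corner of higher priority, or $\kappa$ itself if there is none. Define $\operatorname{right}(\kappa)$ in the same way counterclockwise. The *triple* of $\kappa$ is $(\operatorname{left}(\kappa),\kappa,\operatorname{right}(\kappa))$.

> **Algorithm 1: Prisms$(A)$**
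> 1. Compute the tracks, events and corners. Assign priorities by a uniformly random permutation.
> 2. For each event angle $\theta$ in increasing order, take the corners of all tracks that have an event at $\theta$.
>    - If $\theta>0$, delete them from their classes, one at a time.
>    - If $\theta<2\pi$, insert them one at a time, according to their sign vectors just after $\theta$.
> 3. Whenever an update at $\theta$ changes or removes a triple that was formed at an angle $\alpha<\theta$, output $[\alpha,\theta]$ with the three tracks of that triple.

**Overview.** At a regular angle, a class lists the vertices of one cell in the arrangement of the moving lines. Its triples triangulate their convex hull. A prism records the lifetime of one triangle.

**Intuition.** Condition (1) makes us cut every triangle at every event of each of its vertices. There are $O(n^3)$ events, so we can afford only $O(1)$ triangles at a vertex when its event occurs. Random priorities achieve this in expectation.

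### 4.2 Algorithm 2: Fine-Align

> **Algorithm 2: Fine-Align$(A,\varepsilon)$**
> 1. If all lines are parallel, add any pair whose line is not parallel to them.
> 2. Set $k=\lceil8/\varepsilon\rceil$ and run Algorithm 1.
> 3. Output $(\theta,\sum_j\lambda_ju_j(\theta))$ for every prism $(I,u_1,u_2,u_3)$ found, every $\theta\in\operatorname{grid}_k(I)$, and every probability vector $\lambda$ with $k\lambda\in\mathbb Z^3$.

**Overview and intuition.** Inside a prism, each distance is a convex combination of three non-negative monotone sinusoids. Lemma 3 rounds the weights, and Lemma 4 rounds the angle. Neither rounding depends on $i$.

### 4.3 Algorithm 3: Alignment and Matching

Here the objective is $\big(\sum_i\operatorname{dist}(Rp_i-t,\ell_{\pi(i)})^z\big)^{1/z}$ for a real $z\ge1$.

> **Algorithm 3: Fine-Match$(A,z,\varepsilon)$**
> 1. Draw $(j,l)\in[n]^2$ with probability proportional to $|\det(v_j,v_l)|^z$. Define $\xi,\zeta\in\mathbb R^n$ by $v_i=\xi_iv_j+\zeta_iv_l$.
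> 2. Let $U$ be the objective value of Scan$(0,0,1)$. Set $k=\lceil148/\varepsilon\rceil$.
> 3. Return the best result of Scan$\big(\frac{aU}{k\|\xi\|_z},\frac{a'U}{k\|\zeta\|_z},k\big)$ over the integers $a,a'\in[-4k,4k]$.
>
> **Scan$(x,y,k)$.** For every ordered pair $p,p'$ of input points, define $u(\theta)$ by
> $$v_j^T(R_\theta p-u(\theta))-b_j=x,\qquad v_l^T(R_\theta p'-u(\theta))-b_l=y.\tag{2}$$
> Consider the $n^2$ sinusoids $v_i^T(R_\theta p_m-u(\theta))-b_i$, and cut $[0,2\pi]$ at the zeros and critical points of the non-constant ones. For each resulting interval $I$ and each $\theta\in\operatorname{grid}_k(I)$, compute an optimal matching for $(\theta,u(\theta))$. Return the best solution seen.

**Overview and intuition.** Two lines that determine the translation stably can be sampled without knowing the matching. We guess their points and signed distances. Only the angle then remains to be found.

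## 5 Statements of Main Results

The proofs are in the appendix.

### 5.1 Aligning Points-To-Lines

**Theorem 6 (main theorem).** Every set of $n$ point-line pairs in the plane has a $(1+\varepsilon)$-centroid set of size $O(n^3/\varepsilon^3)$. Such a set can be computed in expected time $O(n^3/\varepsilon^3+n^3\log n)$.

**Corollary 7.** Consider a cost as in Definition 1 that can be evaluated in $O(n)$ time.

1. In expected time $O(n^4/\varepsilon^3)$ one can find an alignment $q'$ with $\operatorname{cost}(A,q')\le(1+\varepsilon)^{rs}\inf_q\operatorname{cost}(A,q)$.
2. If $f$ is the sum, then in expected time $O(n^9/\varepsilon^3)$ one can find an alignment and a matching of cost at most $(1+\varepsilon)^r\inf_{q,\pi}\operatorname{cost}(A_\pi,q)$.

The same factors hold when point-line distances are measured in any $\ell_z$ norm, $z\ge1$.

For $d=2$, the next theorem shows that the size in Theorem 6 is optimal.

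**Theorem 8.** Let $d\ge2$, $\nu=d(d+1)/2$ and $n\ge2\nu$. There are $n$ point-hyperplane pairs in $\mathbb R^d$ for which every $(1+\varepsilon)$-centroid set has size at least
$$\left(\frac{\lfloor n/\nu\rfloor-1}{2\varepsilon}\right)^{\nu}.$$

### 5.2 Unknown matching

**Theorem 9.** Given $n$ points and $n$ lines in the plane and $z\ge1$, one can compute in $O(n^7/\varepsilon^3)$ time an alignment and a matching that, with probability at least $1/2$, minimize $\big(\sum_i\operatorname{dist}(Rp_i-t,\ell_{\pi(i)})^z\big)^{1/z}$ within a factor of $1+\varepsilon$.

Keeping the best of $m$ independent runs reduces the failure probability to $2^{-m}$.

### 5.3 Higher dimensions

**Theorem 10.** Let $d\ge3$ and $L\ge1$ be integers. There are four point-line pairs in $\mathbb R^d$, specified by coordinates in $\{0,1,2^{-L}\}$, such that for every $c\ge1$, every $c$-centroid set has size at least
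$$\frac{L-1-\log_2c}{3+3\log_2c}.$$

**Theorem 11.** Fix $d\ge2$ and let $\nu=d(d+1)/2$. Consider $n$ point-flat pairs in $\mathbb R^d$, where each flat is given by a point and a basis of directions, and all coordinates are rationals of at most $L$ bits. There is a $(1+\varepsilon)$-centroid set of size
$$O\Big(\big(\tfrac n\varepsilon\,(L+\log\tfrac1\varepsilon)\big)^{\nu}\Big).$$
Its members have real algebraic coordinates, and it can be computed deterministically in time polynomial in $n$, $L$ and $1/\varepsilon$.

By Observation 2, polynomially many evaluations therefore suffice to approximate any cost in Definition 1 within $(1+\varepsilon)^{rs}$, in any fixed dimension. When $f$ is the sum, an unknown matching is handled as in Corollary 7.

## 6 Conclusion and Open Problems

In the plane, the worst-case number of alignments needed to approximate all distances within $1+\varepsilon$ is $\Theta(n^3/\varepsilon^3)$. From dimension three on, it depends on the precision of the input, at least linearly and at most polynomially.

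We do not know the right power of $L$ in Theorem 11. The lines in Theorem 10 have no common point, so a bound independent of $L$ may still hold for PnP. It also remains open to derandomize Theorem 6 within the same time and to remove its $n^3\log n$ term.

## Appendix: Proofs of Main Results

### A.1 Aligning Points-To-Lines

**Lemma 12.** Suppose that the lines are not all parallel. Algorithm 1 outputs prisms such that every alignment is 1-dominated by an alignment in one of them. The expected number of prisms is $O(n^3)$, and the expected time is $O(n^3\log n)$.

*Proof.* **Step 1: the outputs are prisms.** Deleting a corner changes or removes every triple that contains it. So if a triple lives from $\alpha$ to $\beta>\alpha$, none of its tracks has an event in $(\alpha,\beta)$. On that interval its corners have one common sign vector $\sigma$. Each $\sigma_ih_{iu_j}$ is then either a non-negative constant, or positive and without critical points on $(\alpha,\beta)$. This gives (1) by continuity.

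**Step 2: classes describe cells.** Fix a regular angle $\theta$. A *cell* is a closed two-dimensional face of the arrangement of moving lines. The cells cover the plane, and each is determined by the signs of the $g_i$ in its interior.

At a regular angle, $h_{iu}(\theta)=0$ holds only if $h_{iu}\equiv0$. This has two consequences. First, the lines through $u(\theta)$ are exactly those that define the sectors of $u$. Second, distinct tracks are at distinct points: if $u(\theta)=w(\theta)$, then the two lines defining $w$ contain $u$ at all angles, so $u=w$.

Hence corners correspond bijectively to pairs consisting of a cell and one of its vertices. The sign vector of a corner is that of its cell, so a class lists the vertices of one cell.

The vertex of a corner $\kappa$ is the unique minimizer of $t\mapsto y_\kappa^Tt$ over its cell, because the sector has angle less than $\pi$. As a direction turns, its minimizer moves around a convex polygon in order. The cyclic order of a class is therefore the order of its vertices around their convex hull.

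**Step 3: domination.** We claim that the possibly degenerate triangles given by the triples of a class cover this convex hull. This is clear for one vertex. Otherwise remove the vertex of lowest priority. Its triple consists of itself and its neighbors, and that triangle covers the part of the hull that is lost. No other triple contains the removed vertex, so the other triples are unchanged. The claim follows by induction.

By Lemma 5, every $(\theta,t)$ with $\theta$ regular is thus 1-dominated by some $(\theta,\bar t)$ in an output prism.

If $\theta$ is not regular, choose regular angles $\theta_m\to\theta$ and alignments in the prisms that 1-dominate $(\theta_m,t)$. The union of the prisms is compact, so a subsequence of these alignments converges in it. By continuity, the limit 1-dominates $(\theta,t)$.

**Step 4: the number of prisms.** Suppose that the lines with $h_{iu}\equiv0$ have $d_u\ge2$ distinct directions. Then $u$ has $2d_u$ corners. At least $d_u(d_u-1)\ge d_u$ ordered pairs of non-parallel lines define $u$, and each pair defines only one track. So there are at most $2n^2$ corners. A track has at most $4n+2$ events, so there are $O(n^3)$ insertions and deletions. Fix the order of simultaneous updates independently of the priorities.

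Consider an update of $\kappa$. Let $K$ be its class just after the insertion or just before the deletion. The set $K$ and its cyclic order do not depend on the priorities. The triple of another corner changes only if its left or right pointer in $K$ equals $\kappa$.

There are $2|K|$ pointers in $K$, and the distribution of the priorities is invariant under cyclic shifts of $K$. Hence the expected number of pointers to $\kappa$ is exactly 2. Counting the triple of $\kappa$, the update affects at most three triples in expectation. This proves the bound $O(n^3)$.

**Step 5: time.** Identifying equal tracks, finding their sectors and sorting the events takes $O(n^3\log n)$ time.

To locate classes, store each sign vector in a balanced binary tree of fixed shape over its coordinates. Share identical subtrees through a hash table indexed by pairs of children. Equal vectors then have the same root, and changing one coordinate takes $O(\log n)$ expected time. Initialization takes $O(n^3)$ expected time, and each coordinate of each corner changes at most twice.

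Store each class in a balanced search tree ordered by the angle of $y_\kappa$, recording the maximum priority in every subtree. An update, or the computation of one pointer, takes $O(\log n)$ time. To list the other corners whose left pointer is $\kappa$, start at the counterclockwise neighbor of $\kappa$ and follow right pointers while the priority stays below that of $\kappa$. The corners whose right pointer is $\kappa$ are found symmetrically. Each affected triple thus costs $O(\log n)$ time. ∎

**Proof of Theorem 6.** A centroid set remains one when a pair is removed, so Line 1 of Algorithm 2 is harmless. By Lemma 12, it suffices to dominate an alignment $q=(\theta,\sum_j\lambda_ju_j(\theta))$ in a prism.

Choose $\lambda'$ by Lemma 3 and $\theta'$ by Lemma 4. The algorithm outputs $q'=(\theta',\sum_j\lambda'_ju_j(\theta'))$. Since $g_i$ is affine in $t$, condition (1) gives, for every $i$,
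$$D_i(q')=\sum_j\lambda'_j\,\sigma_ih_{iu_j}(\theta')\le\Big(1+\frac2k\Big)\Big(1+\frac1k\Big)^2\sum_j\lambda_j\,\sigma_ih_{iu_j}(\theta)\le e^{4/k}D_i(q)\le(1+\varepsilon)D_i(q).$$

Each prism contributes $O(k^3)$ alignments in $O(k^3)$ time. To make the size bound hold always, repeat Algorithm 1 until the number of prisms is at most twice the bound on its expectation. By Markov's inequality, the expected number of runs is at most two. ∎

**Proof of Corollary 7.** For part 1, evaluate the cost on the centroid set and apply Observation 2.

For part 2, apply Theorem 6 to all $n^2$ pairs $(p_i,\ell_j)$. The resulting $O(n^6/\varepsilon^3)$ alignments form a centroid set for every $A_\pi$. For each of them, the Hungarian method finds the best matching in $O(n^3)$ time.

Finally, the $\ell_z$ distance from $Rp_i-t$ to $\ell_i$ is $|g_i|$ divided by the dual norm of $v_i$. This divisor does not depend on the alignment, so domination is unaffected. ∎

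**Proof of Theorem 8.** Let $e_1,\dots,e_d$ be the standard basis. Define a map $\Phi$ from alignments to $\mathbb R^\nu$ by the coordinates
$$(-t)_b\quad(b\in[d]),\qquad(Re_a-t)_b\quad(1\le a<b\le d).$$
It vanishes at the identity. Its differential there is invertible, since the tangent space of the rotations consists of the skew-symmetric matrices. So the image of $\Phi$ contains a cube $[0,\eta]^\nu$ with $\eta>0$.

Each coordinate of $\Phi$ has the form $(Rp-t)_b$ for a point $p$. Put $m=\lfloor n/\nu\rfloor-1$, and pair this $p$ with each hyperplane $x_b=j\eta/m$, $j=0,\dots,m$. Add arbitrary pairs to reach $n$.

Suppose that $\Phi(q)$ lies in the cube and that $q'$ $(1+\varepsilon)$-dominates $q$. Let $x$ and $x'$ be corresponding coordinates of $\Phi(q)$ and $\Phi(q')$. Let $x_-\le x\le x_+$ be consecutive values among the $j\eta/m$. Then
$$x'-x_-\le(1+\varepsilon)(x-x_-),\qquad x_+-x'\le(1+\varepsilon)(x_+-x),$$
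so $|x'-x|\le\varepsilon\eta/m$. For a centroid set $C$, the cubes of side $2\varepsilon\eta/m$ centered at the points of $\Phi(C)$ therefore cover $[0,\eta]^\nu$. Comparing volumes gives $|C|\ge(m/(2\varepsilon))^\nu$. ∎

### A.2 Unknown matching

**Proof of Theorem 9.** An optimal solution $(\theta^*,t^*,\pi^*)$ exists, since for each matching Lemma 12 restricts the search to a compact set. Let $\rho_i$ be the signed distance in this solution between $\ell_i$ and its matched point. The optimal value is $\mathrm{OPT}=\|\rho\|_z$. Assume first that the lines are not all parallel.

**Step 1: the sample.** Put $\Delta_{jl}=\det(v_j,v_l)$ and $W=\sum_{j,l}|\Delta_{jl}|^z$. Cramer's rule gives $\xi_i=\Delta_{il}/\Delta_{jl}$. Therefore
$$\mathbb E\big[\|\xi\|_z^z\,|\rho_j|^z\big]\le\frac1W\sum_{j,l,i}|\Delta_{il}|^z|\rho_j|^z=\mathrm{OPT}^z.$$
The same bound holds for $\|\zeta\|_z^z|\rho_l|^z$. By Markov's inequality, with probability at least $1-2\cdot4^{-z}\ge1/2$,
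$$\|\xi\|_z|\rho_j|\le4\,\mathrm{OPT}\quad\text{and}\quad\|\zeta\|_z|\rho_l|\le4\,\mathrm{OPT}.\tag{3}$$
Assume that (3) holds.

**Step 2: one scan.** Consider the iteration in which $p$ and $p'$ are the points that $\pi^*$ matches to $\ell_j$ and $\ell_l$. By (2),
$$v_j^T(t^*-u(\theta^*))=x-\rho_j,\qquad v_l^T(t^*-u(\theta^*))=y-\rho_l.$$
Under $\pi^*$, the vector of signed distances at $(\theta^*,u(\theta^*))$ is thus $\rho+(x-\rho_j)\xi+(y-\rho_l)\zeta$.

On an interval of the scan that contains $\theta^*$, each of the $n^2$ sinusoids is, up to sign, non-negative and monotone. By Lemma 4 and the triangle inequality, Scan$(x,y,k)$ returns a solution of value at most
$$(1+1/k)^2\big(\mathrm{OPT}+|x-\rho_j|\,\|\xi\|_z+|y-\rho_l|\,\|\zeta\|_z\big).\tag{4}$$

**Step 3: refinement.** By (3) and (4), $\mathrm{OPT}\le U\le36\,\mathrm{OPT}$. By (3) and $U\ge\mathrm{OPT}$, one of the calls in Line 3 makes each of the last two terms in (4) at most $U/k$. Its value is at most
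$$(1+1/k)^2(1+72/k)\,\mathrm{OPT}\le e^{74/k}\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.$$

There are $O(k^2)$ scans. Each tries $n^2$ pairs of points and $O(n^2k)$ angles per pair, and each matching takes $O(n^3)$ time. The total is $O(n^7/\varepsilon^3)$.

**Parallel lines.** Choose all the normals equal. Draw $j$ uniformly and set $\xi=(1,\dots,1)$. Let $u(\theta)$ be the multiple of $v_j$ that satisfies the first equation of (2), and omit $l,p',y,\zeta$. Then $\mathbb E[\|\xi\|_z^z|\rho_j|^z]=\mathrm{OPT}^z$, and the three steps apply with the $\zeta$ terms omitted. ∎

### A.3 Higher dimensions

**Proof of Theorem 10.** Put $\delta=2^{-L}$. We may assume $2c\delta<1$, since otherwise the bound is trivial. The four pairs are
$$(0,\ \mathbb Re_2),\qquad(e_1,\ \mathbb Re_1),\qquad(0,\ \mathbb Re_1),\qquad(e_3,\ \delta e_1+e_3+\mathbb Re_2).$$
An alignment has $D_1=D_2=0$ exactly when, for some $s\in[-1,1]$,
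$$-t=se_2,\qquad Re_1=\pm\sqrt{1-s^2}\,e_1-se_2.\tag{5}$$
Writing $w=Re_3$, we then have
$$D_3=|s|,\qquad D_4^2=(w_1-\delta)^2+(w_3-1)^2+\sum_{j>3}w_j^2.$$

**Step 1: a trade-off.** Since $w$ is orthogonal to $Re_1$, we have $(1-s^2)w_1^2=s^2w_2^2$. Hence
$$w_1^2=s^2(w_1^2+w_2^2)\le s^2(1-w_3^2)\le2s^2(1-w_3)\le2D_3^2D_4.$$
Also $w_1\ge\delta-D_4$. It follows that
$$D_1=D_2=0\ \text{ and }\ D_4\le\delta/2\quad\Longrightarrow\quad D_3^2D_4\ge\delta^2/8.\tag{6}$$

**Step 2: the trade-off is nearly attained at every scale.** For $s\in[\sqrt{2c\delta},1]$, take the plus sign in (5) and put
$$w=\delta e_1+\frac{\delta\sqrt{1-s^2}}{s}\,e_2+\sqrt{1-\frac{\delta^2}{s^2}}\;e_3.$$
This is a unit vector orthogonal to the prescribed $Re_1$. Since $d\ge3$, some rotation has these two columns. We obtain an alignment $q_s$ with $D_1=D_2=0$, $D_3=s$ and $D_4=1-w_3\le\delta^2/s^2$.

**Step 3: counting.** Suppose that $q'$ $c$-dominates $q_s$, and put $s'=D_3(q')$. Then $D_1(q')=D_2(q')=0$, $s'\le cs$ and $D_4(q')\le c\delta^2/s^2\le\delta/2$. With (6), this gives
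$$s'/c\le s\le\sqrt{8c}\,s'.$$
So the values of $\log_2s$ served by one candidate lie in an interval of length $\frac12\log_2(8c^3)$. These intervals must cover a range of length $\frac12\log_2\frac1{2c\delta}$. The ratio of the two lengths is the stated bound. ∎

**Proof of Theorem 11.** Hidden constants depend only on $d$. Put $N=d^2+d$ and $B=L+\log(1/\varepsilon)$, and view alignments as points of $\mathbb R^N$.

Let $o_i$ be the given point of $\ell_i$, and let $\Pi_i$ be the projection onto the orthogonal complement of its directions. Then $D_i=\|\Pi_i(Rp_i-t-o_i)\|_2$. Let $G$ consist of the coordinates of these $n$ vectors, together with $t_1,\dots,t_d$. These are $O(n)$ affine functions on $\mathbb R^N$ with rational coefficients of $O(L)$ bits. It suffices to dominate with respect to the functions $|g|$, $g\in G$.

**Step 1: bounding the translation.** Fix $R$ and apply Lemma 5 to $G$, as functions of $t$. A vertex solves a non-singular $d\times d$ system whose matrix has $O(L)$-bit rational entries and whose right-hand side is bounded by $2^{O(L)}$. By Cramer's rule, there is an integer $T\le2^{O(L)}$ such that every alignment is 1-dominated by one in the compact set
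$$X=SO(d)\times[-T,T]^d.$$
Let $M_0\in O(L)$ bound the bit lengths of $T$ and of the coefficients in $G$.

**Step 2: small values are close to zeros.**

**Claim 13.** There is an integer $c=c(d)\ge1$ with the following property. Let $M\ge M_0$ be an integer and let $S\subseteq G$ with $1\le|S|\le N+1$. If $q\in X$ and $\max_{g\in S}|g(q)|<2^{-cM}$, then $S$ has a common zero in $X$ at distance less than $2^{-M}$ from $q$.

*Proof.* Let $K$ be the set of points of $X$ that have no such common zero. It is compact, and we may assume that it is non-empty. Then $\mu=\min_{q\in K}\max_{g\in S}|g(q)|$ is positive.

Repeat members of $S$ so that there are $N+1$ of them. The number $\mu$ is the unique solution of a first-order formula over the reals whose shape depends only on $d$. Its parameters are $T$, $2^{-M}$ and the coefficients of $S$. By the Tarski–Seidenberg theorem, the formula is equivalent to a Boolean combination of sign conditions on integer polynomials in $\mu$ and the parameters. These polynomials depend only on $d$.

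Substitute the parameters. Some resulting non-zero polynomial must vanish at $\mu$, since otherwise the formula would hold in a neighborhood of $\mu$. After clearing denominators, this polynomial has integer coefficients of $O(M)$ bits. Cauchy's root bound gives $\mu\ge2^{-cM}$. ∎

**Step 3: removing tiny values.** Let $\Lambda\le2^{O(L)}$ be a common Lipschitz constant for $G$. Choose an integer $M\ge M_0$ with $M\in O(B)$ and $(N+1)\Lambda2^{-M}\le\varepsilon/4$. For $a\in[N+2]$, put
$$M_a=(c+1)^{N+2-a}M,\qquad\tau_a=2^{-cM_a}.$$
The $\tau_a$ increase with $a$, and $2^{-M_a}\le2^{-M}\tau_{a+1}$.

Start at any $q\in X$ with $S=\emptyset$. In round $a=1,2,\dots$, look for $g\in G$ with $0<|g|<\tau_a$ at the current point. If there is none, stop. Otherwise add $g$ to $S$, and use Claim 13 to move by less than $2^{-M_a}$ to a common zero of $S$ in $X$.

Each added function is non-zero at a point where all the earlier ones vanish, so $S$ stays linearly independent. The affine functions on $\mathbb R^N$ form a space of dimension $N+1$. Hence the process stops in some round $a\le N+2$, at a point $\hat q\in X$.

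The total displacement is at most $(N+1)2^{-M}\tau_a$, so each $g\in G$ has changed by at most $\varepsilon\tau_a/4$. By the stopping rule, either $g(\hat q)=0$ or $|g(\hat q)|\ge\tau_a$. In both cases $|g(q)|\ge(1-\varepsilon/4)|g(\hat q)|$. Therefore $\hat q$ $(1+\varepsilon/3)$-dominates $q$, and all its non-zero values are at least $\tau_1\ge2^{-O(B)}$ in absolute value.

**Step 4: sampling an arrangement.** Let $H\le2^{O(L)}$ bound every $|g|$ on $X$, and put $k=\lceil3/\varepsilon\rceil$. Define
$$\Gamma=\{0\}\cup\big\{\pm2^m(1+j/k):\ m,j\in\mathbb Z,\ \tau_1\le2^m\le H,\ 0\le j\le k\big\}.$$
This set consists of $O(B/\varepsilon)$ rationals of $O(B)$ bits.

We use the following result of Basu, Pollack and Roy [14]. Fix a real variety of dimension $\nu$ in a space of fixed dimension. Any $J$ rational polynomials of bounded degree realize $O(J^\nu)$ sign vectors in $\{-,0,+\}^J$ on it. One real algebraic point for each of these sign vectors can be computed in time polynomial in $J$ and the bit length.

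Apply this to the variety $SO(d)\times\mathbb R^d$ and the $O(nB/\varepsilon)$ polynomials $g-\gamma$, where $g\in G$ and $\gamma\in\Gamma$. Let $C$ be the resulting set of points. It has the stated size.

Some $q'\in C$ has the same sign vector as $\hat q$. If $g(\hat q)\in\Gamma$, then $g(q')=g(\hat q)$. Otherwise $g(q')$ and $g(\hat q)$ lie between the same two consecutive members of $\Gamma$. By Step 3, these two members are non-zero and differ by a factor of at most $1+1/k$. Thus $q'$ $(1+\varepsilon/3)$-dominates $\hat q$. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, the set $C$ is a $(1+\varepsilon)$-centroid set. ∎
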